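# On learning lattice polytopes and $k$-threshold functions with membership queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-threshold function is the indicator of the points of the cube $\{0,\dots,n-1\}^d$ that satisfy $k$ linear inequalities. For $k\ge 2$, identifying such a function can require a membership query at every point. We determine the cost of identification for targets in generic position, in every fixed dimension $d\ge2$. We give one algorithm that identifies every lattice polytope in the cube. If the target is cut out by a randomly rotated and translated convex body $K$, the algorithm makes $O(n^d/\operatorname{vol}K+W(K))$ queries in expectation, where $W(K)$ is the volume of the union of the caps of $K$ of volume at most one. This is optimal for every $K$ of volume at least one, even among algorithms that know $K$. For a body of fixed shape and size proportional to $n$, the number of queries has the same order as the expected size of the minimal teaching set. This order is $\log^{d-1}n$ for polytopes and $n^{d(d-1)/(d+1)}$ for smooth bodies. We also show that if $k$ is known, then $O(\log n)$ queries suffice for all but an arbitrarily small fraction of the $k$-threshold functions.

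## 1. Introduction

Fix an integer $d\ge 2$ and put $E_n^d=\{0,1,\dots,n-1\}^d$ for $n\ge2$. For $f:E_n^d\to\{0,1\}$ write $M_\nu(f)=f^{-1}(\nu)$ and $P(f)=\operatorname{Conv}(M_1(f))$. The function $f$ is *$k$-threshold* if $M_1(f)$ is the set of solutions in $E_n^d$ of $k$ linear inequalities. As in [18], $\mathfrak T(d,n,k)$ denotes the class of these functions and $\mathfrak T(d,n,*)$ the union of these classes over all $k$. The map $f\mapsto P(f)$ identifies $\mathfrak T(d,n,*)$ with the polytopes whose vertices lie in $E_n^d$.

In Angluin's model [2], a *learning algorithm* for a class $\mathcal C$ has to identify an unknown $f\in\mathcal C$ by asking for its values at chosen points. We allow randomization, but the output must always be correct, for every $f\in\mathcal C$. Only queries are counted.

A *teaching set* of $f$ is a set of points on which $f$ differs from every other member of $\mathcal C$. Its least size is denoted by $\sigma(f,\mathcal C)$. A point is *essential* if changing $f$ at this point alone gives a member of $\mathcal C$. The queried points always form a teaching set, so they include all essential points.

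For $k=1$ the largest value of $\sigma$ is $\Theta(\log^{d-2}n)$, and polylogarithmically many queries suffice [7, 14]. Zamaraeva [18] showed that for $k\ge2$ the largest value is $n^d$. She also proved that a nonzero $f\in\mathfrak T(d,n,*)$ has a unique minimal teaching set, which consists of its essential points. These are the vertices of $P(f)$ and the points of
$$D(f)=\{x\in M_0(f):\operatorname{Conv}(P(f)\cup\{x\})\cap M_0(f)=\{x\}\}.$$
She estimated the size of this set for $d=2$ and asked about $d>2$.

Positive results for more than one inequality have used restricted targets or stronger queries.

- Bultman and Maass [6] identify a $k$-gon in $E_n^2$ with $O(k(1/p+\log n))$ queries. A vertex must be given, the angles must lie in $[p,\pi-p]$, and the edges must have length at least $16\lceil1/p\rceil$.
- Goldberg and Kwek [11] learn polytopes from an interior point, using query points of high precision.
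- Har-Peled, Jones and Rahul [13] classify a finite set with respect to a convex body in dimensions two and three, using a separation oracle. In the plane their algorithm is optimal for each instance up to a squared logarithm.

In this paper we use only membership queries at grid points, and we allow any dimension and any convex shape. A *cap* of a convex body $K$ is its intersection with a closed halfspace. Let $v(x)$ be the least volume of a cap containing $x$, and let
$$W(K)=\operatorname{vol}\{x\in K:v(x)\le1\}$$
be the volume of the *wet part* of $K$ [4]. Our main result (Theorems 11 and 12) concerns the function cut out by a randomly placed copy of $K$, where $\operatorname{vol}K\ge1$. The optimal expected number of queries for this function is
$$\Theta\!\left(\frac{n^d}{\operatorname{vol}K}+W(K)\right),$$
with constants depending only on $d$. A single algorithm, which is told nothing about $K$, attains this bound for all $K$.

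The first term is the cost of finding one point of the body. If $K$ contains a ball of radius $\sqrt d$, the second term is the order of the expected size of the minimal teaching set. So, apart from the initial search, learning costs a constant times as much as teaching. The upper bound also holds, with an extra factor $O(\delta^{1-d})$, when an arbitrary position is perturbed only by a random rotation of size $\delta$ and a random shift within one grid cell. Without a perturbation, the ratio of learning cost to teaching cost can be of order $n^{d-1}$ (Example 5).

Randomly placed bodies were studied by Bárány and Matoušek [5]. They showed that the expected number of vertices of $P(f)$ has order $W(K)$ for large bodies with a bounded ratio of circumradius to inradius. Our algorithm contains the rule of Cohn, Atlas and Ladner [8]: take points in random order and query those whose values cannot be inferred. The cost of this rule is related, up to logarithmic factors, to teaching sets of random samples [17]. Two further ingredients give the exact order. One is an inequality that bounds the cost of the points outside $K$ by $W(K)$. The other is a walk through Macbeath regions that makes queries deep inside $K$ unnecessary. For Macbeath regions and their use as metric balls see [1, 4, 10].

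Section 2 contains the facts about convex bodies, including this inequality (Proposition 3). Section 3 opens with the worst-case example. Subsection 3.1 deals with integer points in convex bodies, Subsection 3.2 with the algorithm, and Subsection 3.3 with the main theorems. In Subsection 3.4 we prove that, for known $k$, most functions in $\mathfrak T(d,n,k)$ need only $\Theta(\log n)$ queries (Theorem 16).

## 2. Caps and Macbeath regions of a convex body

A convex body is a compact convex set with nonempty interior. We write $X\ll Y$ for $X=O(Y)$, and $X\asymp Y$ if $X\ll Y\ll X$. Unless stated otherwise, constants depend only on $d$. The polar body of $D$ is $D^\circ$, and $w(C,p)=\max_{x,y\in C}p\cdot(x-y)$.

We use two classical facts (see [12]).

- If the centroid of $C$ is the origin, then $-C\subseteq dC$.
- By John's theorem, $C$ contains an ellipsoid whose $d$-fold dilate about its centre contains $C$. Hence $\operatorname{vol}(C-C)^\circ\asymp1/\operatorname{vol}C$.

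For convex bodies $C'\subseteq C$ and $p\ne0$ we also have
$$\frac{\operatorname{vol}C'}{\operatorname{vol}C}\le d\,\frac{w(C',p)}{w(C,p)}.\tag{1}$$
Indeed, let $|p|=1$ and let $s$ be the largest $(d-1)$-volume of a section of $C$ orthogonal to $p$. Then $\operatorname{vol}C'\le s\,w(C',p)$ and $\operatorname{vol}C\ge s\,w(C,p)/d$.

In this section $K$ is a convex body of volume $V$, with centroid at the origin and support function $h$. For $b\in\partial K$ choose, measurably, a vector $q_b$ with $q_b\cdot b=h(q_b)=1$. Let $\kappa$ be the measure on $\partial K$ for which $dx=r^{d-1}dr\,d\kappa(b)$ when $x=rb$. For $x\in K$ put
$$B_x=(K-x)\cap(x-K),\qquad u(x)=\operatorname{vol}B_x.$$
The set $x+B_x$ is the *Macbeath region* of $x$. Convexity of $K$ gives
$$B_{(1-s)x+sy}\supseteq(1-s)B_x+sB_y\qquad(0\le s\le1).\tag{2}$$

The first lemma is known up to the values of the constants [4, 10].

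**Lemma 1.** *Let $x$ be an interior point of $K$.*

*(a) If $y\in x+rB_x$ with $0\le r<1$, then $(1-r)B_x\subseteq B_y\subseteq(1+r)B_x$.*

*(b) $u(x)/2\le v(x)\le d^du(x)$.*

**Proof.** (a) Write $y=(1-r)x+ry'$ with $y'\in x+B_x$. Then $x=\frac1{1+r}y+\frac r{1+r}(2x-y')$. Both $y'$ and $2x-y'$ lie in $K$, so (2) gives both inclusions.

(b) A cap containing $x$ contains at least half of $x+B_x$, which gives the first inequality. For the second, let $p$ be the centroid of $(K-x)^\circ$. For each $\xi\in(K-x)^\circ$ there is $\xi'\in(K-x)^\circ$ with $-\xi=d\xi'-(d+1)p$. If $y\in K-x$ and $p\cdot y\ge0$, it follows that $-\xi\cdot y\le d$ for all such $\xi$. Thus $-y/d\in K-x$, and so $y\in dB_x$. Hence the cap $\{z\in K:p\cdot(z-x)\ge0\}$ lies in $x+dB_x$. ∎

**Lemma 2.** *Let $U(s)=\operatorname{vol}\{x\in K:u(x)\le s\}$. Then $U(\lambda s)\ll\lambda U(s)$ for $s>0$ and $\lambda\ge1$. Consequently $U(c)\asymp\operatorname{vol}\{v\le c\}\asymp W(K)$ for every constant $c>0$, and*
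$$\int_K(1+u(x))^{-3/2}dx\ll W(K).$$

**Proof.** Fix $b\in\partial K$ and put $x_t=(1-t)b$. Since $w(B_{x_t},q_b)\le2t$ and $w(K,q_b)\ge1$, inequality (1) gives
$$u(x_t)\le2dtV.\tag{3}$$

We claim that $u(x_{t'})\gg(t'/t)\,u(x_t)$ for $0<t\le t'\le1$. If $t'\le\frac12$, then $B_{x_{t'}}$ contains $\pm t'b$, and by (2) it contains $\frac12B_{x_t}$. Apply (1) to these two bodies in the direction $q_b$. If $t'>\frac12$, then $B_{x_{t'}}\supseteq\frac12B_0\supseteq\frac1{2d}K$, and the claim follows from (3).

Let $t^*$ be the supremum of the $t'\le1$ with $u(x_{t'})\le\lambda s$. By the claim, $u(x_t)\le s$ for all $t<c_1t^*/\lambda$, where $c_1\le\frac12$ is a positive constant. Integration against $(1-t)^{d-1}dt\,d\kappa(b)$ gives $U(\lambda s)\ll\lambda U(s)$. The other assertions follow from Lemma 1(b) and from summation over the sets $\{2^j<u\le2^{j+1}\}$. ∎

We now turn to points outside $K$. For $p\ne0$ let $C(p,t)=\{y\in K:p\cdot y\ge h(p)-t\}$. If $y_p$ maximizes $p$ on $K$, then
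$$C(p,s)\supseteq y_p+\tfrac st\,(C(p,t)-y_p)\qquad(0<s\le t).\tag{4}$$
So the continuous function $\alpha_p(t)=t^{-d}\operatorname{vol}C(p,t)$ is nonincreasing, and it tends to $0$ as $t\to\infty$. Note also that $C(q_b,d+1)=K$.

To a point $x=(1+t)b$ with $b\in\partial K$ and $t>0$ we assign the cap $C_x=C(q_b,t)$. On the set $\frac23x+\frac13C_x$ the functional $q_b$ is at least $1+t/3$. Therefore
$$\left(\tfrac23x+\tfrac13C_x\right)\cap K=\emptyset.\tag{5}$$

**Proposition 3.** *For every convex body $K$ with centroid at the origin,*
$$\int_{2K\setminus K}\frac{dx}{1+\operatorname{vol}C_x}\ll W(K).$$

**Proof.** Up to a constant factor, we integrate over the pairs $(b,t)\in\partial K\times(0,1]$ against $d\kappa\,dt$. If $\operatorname{vol}C(q_b,t)\le2^d$, then $v((1-t/2)b)\le2^d$. By Lemma 2 these pairs have measure $\ll W(K)$.

Call the other pairs *large*, and assume that there are some. Then $V>1$, and for each $p\neq0$ there is a unique $\theta(p)$ with $\operatorname{vol}C(p,\theta(p))=1$. Put $\Sigma=\{p:\frac12\le h(p)\le\frac32\}$ and $\eta=\frac1{2d}$. The rest of the proof has three parts.

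1\. *Tilting a cap.* For a large pair $(b,t)$ write $q=q_b$ and define
$$N(b,t)=\{p:w(C(q,2t),p-q)\le\eta t\}.$$
This is a translate of $\eta t\,(C(q,2t)-C(q,2t))^\circ$. Using (4) we get
$$1/\operatorname{vol}C(q,t)\ll t^{-d}\operatorname{vol}N(b,t).\tag{6}$$
Let $p\in N(b,t)$ and $g=h(p)-p\cdot b$. We show that
$$p\in\Sigma,\qquad t\ge\theta(p),\qquad\text{and}\qquad\alpha_p(t)\le\tfrac12\alpha_p(g)\ \text{ if }g>0.\tag{7}$$

By (4), $C(q,2t)$ contains a translate of $\frac{2t}{d+1}K$. Hence $w(K,p-q)\le\frac12$, and $p\in\Sigma$ because $0\in K$.

Take $y\in K$ and put $r=1-q\cdot y$. Then
$$|p\cdot(b-y)-r|=|(p-q)\cdot(b-y)|\le\eta\max(t,r/2).$$
For $r\le2t$ this is the definition of $N(b,t)$. For $r>2t$, apply the definition to the point $b+\frac{2t}r(y-b)$. It follows that $g\le\eta t$. Since $h(p)-p\cdot y=g+p\cdot(b-y)$ and $\eta\le\frac14$, it also follows that
$$C(q,t/2)\subseteq C(p,t)\subseteq C(q,2t).$$
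The first inclusion gives $\operatorname{vol}C(p,t)>1$, so $t\ge\theta(p)$.

Suppose that $g>0$. The body $C'=y_p+\frac gt(C(p,t)-y_p)$ lies in $C(p,g)$, and the second inclusion gives $w(C',p-q)\le\eta g$. On the other hand, $C(p,g)$ contains $y_p$ and $b$, and $(p-q)\cdot(y_p-b)\ge g$. By (1), $\operatorname{vol}C'\le\frac12\operatorname{vol}C(p,g)$. This proves (7).

2\. *Summing over all heights.* By (6), the contribution of the large pairs is $\ll\int_\Sigma J(p)\,dp$, where
$$J(p)=\iint_{(b,t)\text{ large},\ p\in N(b,t)}t^{-d}\,dt\,d\kappa(b).$$
Fix $p\in\Sigma$. Put $T_0=\theta(p)$, and let $T_i$ be the least $T\ge T_0$ with $\alpha_p(T)=2^{-i}\alpha_p(T_0)$.

Consider a pair in the domain of integration, and let $i\ge0$ be least with $g<T_i$. Then $b\in C(p,T_i)$. Moreover $t\ge T_i$. For $i=0$ this is part of (7), and for $i\ge1$ it follows from $\alpha_p(t)\le\frac12\alpha_p(g)\le\frac12\alpha_p(T_{i-1})$. Since $d\ge2$, we obtain
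$$J(p)\le\sum_{i:\,T_i\le1}T_i^{1-d}\,\kappa(\partial K\cap C(p,T_i)).$$
If $T\le1$, $b\in C(p,T)$ and $1-T/2\le r\le1$, then $rb\in C(p,2T)$. Hence
$$T\,\kappa(\partial K\cap C(p,T))\ll\operatorname{vol}C(p,2T)\ll T^d\alpha_p(T).$$
Therefore $J(p)\ll\sum_i\alpha_p(T_i)=2\theta(p)^{-d}$.

3\. *Returning to the wet part.* Put $c_0=(2d)^{-d}$. The cap $C(p,\theta(p))$ contains an ellipsoid of volume at least $d^{-d}$. The concentric ellipsoid of half the size has volume at least $c_0$. Each of its points $y$ satisfies $u(y)\ge c_0$, $v(y)\le1$ and $p/\theta(p)\in B_y^\circ$. Thus
$$\int_\Sigma\frac{dp}{\theta(p)^d}\ll\int_{\{v\le1,\ u\ge c_0\}}\left(\int_\Sigma\frac{\mathbf 1[p/\theta(p)\in B_y^\circ]}{\theta(p)^d}\,dp\right)dy.$$
The function $\theta$ is homogeneous of degree one. In polar coordinates, the inner integral therefore equals
$$\ln3\int_{|\xi|=1}\theta(\xi)^{-d}\,\mathbf 1[\xi/\theta(\xi)\in B_y^\circ]\,d\xi\ \le\ d\ln3\cdot\operatorname{vol}B_y^\circ\ \ll\ \frac1{u(y)}\ \ll\ 1.$$
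So the large pairs also contribute $\ll W(K)$. ∎

**Corollary 4.** $\log(1+V)\ll W(K)$.

**Proof.** By (1), $\operatorname{vol}C(q_b,t)\le dVt$. Since $\kappa(\partial K)=dV$, the integral in Proposition 3 is at least $\ln(1+dV)$. ∎

From now on the centroid may be anywhere. The sets $B_x$ and $C_x$ move together with $K$, and $K^\lambda$ denotes the $\lambda$-fold dilate of $K$ about its centroid.

## 3. Learning complexity of lattice polytopes and $k$-threshold functions

We will twice use a parity argument of Averkov and Schymura [3, Theorem 4.4]. If $x\in D(f)$, $y\in M_1(f)$ and $x\equiv y\pmod 2$, then $(x+y)/2\in M_1(f)$. Its first use is to show that a small teaching set does not by itself make a function easy to learn.

**Example 5.** Let $y\in\{0,\dots,n-2\}^{d-1}$ have even coordinates. Define $f_y$ by the inequalities
$$y_j-n(n-1-x_d)\le x_j\le y_j+1+n(n-1-x_d)\qquad(j=1,\dots,d-1).$$
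Then $M_1(f_y)$ consists of all points with $x_d\le n-2$ and of the block $y+\{0,1\}^{d-1}$ in the top layer. So $P(f_y)$ has $O(1)$ vertices. By the parity argument, $D(f_y)$ lies in the block $y+\{-1,0,1,2\}^{d-1}$ of the top layer. Thus $\sigma(f_y,\mathfrak T(d,n,*))=O(1)$.

However, the $\lfloor n/2\rfloor^{d-1}$ blocks $y+\{0,1\}^{d-1}$ are disjoint, and the functions $f_y$ agree outside them. Every learning algorithm therefore needs $\Omega(n^{d-1})$ expected queries for some $y$.

### 3.1. Integer points in wide bodies

The *lattice width* of a convex body $C$ is $\operatorname{lw}(C)=\min_{z\in\mathbb Z^d\setminus\{0\}}w(C,z)$. For a set with empty interior we put $\operatorname{lw}=0$. Khinchin's flatness theorem (see [15]) gives a constant $\gamma$ such that every convex body with $\operatorname{lw}(C)\ge\gamma$ contains an integer point. All translates of such a body contain one as well, so its volume is at least $1$. Put $A=64\gamma$.

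**Lemma 6.** *There is a constant $A_1\ge3A$ with the following property. Every convex body $C$ with $\operatorname{lw}(C)\ge A_1$ contains parallelotopes $\Pi_0,\Pi_1,\dots,\Pi_{2^d}$, translates of each other, such that:*

*(a) $\operatorname{lw}(\Pi_0)\ge A$, and every translate of $\frac13\Pi_0$ contains $\gg\operatorname{vol}C$ integer points;*

*(b) a convex set that meets each of $\Pi_1,\dots,\Pi_{2^d}$ contains $\Pi_0$.*

**Proof.** By John's theorem, $C$ contains a parallelotope and is contained in a bounded dilate of it. Cut the parallelotope into $3^d$ equal cells. Let $\Pi_0$ be the central cell and $\Pi_1,\dots,\Pi_{2^d}$ the corner cells. A closed halfspace that meets $\Pi_0$ contains a whole corner cell, which gives (b).

We have $\operatorname{vol}\Pi_0\gg\operatorname{vol}C$, and $\operatorname{lw}(\Pi_0)\ge A$ if $A_1$ is large enough. Let $D$ be a translate of $\frac13\Pi_0$. By averaging, some translate $\frac12D+y$ contains at least $2^{-d}\operatorname{vol}D$ integer points. By the flatness theorem, $\frac12D-y$ contains an integer point. The sums of the former points with the latter lie in $D$. ∎

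Call $C$ *wide* if $\operatorname{lw}(C)\ge A_1$. Put
$$\psi(C)=\begin{cases}1/(1+\operatorname{vol}C),&C\text{ is wide};\\ 1,&\text{otherwise}.\end{cases}$$
This quantity is invariant under translations and does not increase when $C$ grows.

A random motion $x\mapsto\rho x+\tau$, with $\rho\in SO(d)$, is called *$\varphi$-smooth* if it satisfies two conditions:

- for each unit vector $e$, the vector $\rho^{-1}e$ has density at most $\varphi$ with respect to the uniform probability measure on the sphere;
- given $\rho$, the vector $\tau$ is uniform modulo $\mathbb Z^d$.

Necessarily $\varphi\ge1$. A uniformly random rotation has $\varphi=1$. A rotation chosen uniformly within distance $\delta\le1$ of a given one has $\varphi\ll\delta^{1-d}$.

The next lemma is a variant of Bárány's bound $O(1/\operatorname{vol}C)$ on the probability that a randomly placed body contains no integer point [9].

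**Lemma 7.** *Let $\rho$ be the rotation of a $\varphi$-smooth motion and let $C$ be a convex body.*

*(a) If $0\in C$, then $\Pr(\rho C\cap\mathbb Z^d\ne\{0\})\ll\varphi\operatorname{vol}C$.*

*(b) $\Pr(\rho C\text{ is not wide})\le\mathbb E\,\psi(\rho C)\ll\varphi/(1+\operatorname{vol}C)$.*

**Proof.** Let $\xi$ be a uniformly random unit vector and let $r(\xi)=\max\{r:r\xi\in C\}$. The probability in (a) is at most
$$\varphi\sum_{z\ne0}\Pr(|z|\xi\in C)=\varphi\,\mathbb E\,\#\{z\ne0:|z|\le r(\xi)\}\le\varphi\,\mathbb E\,(3r(\xi))^d\ll\varphi\operatorname{vol}C.$$
If $\rho C$ is not wide, then $\rho(A_1(C-C)^\circ)$ contains a nonzero integer point. By (a) this has probability $\ll\min(1,\varphi/\operatorname{vol}C)$, and (b) follows. ∎

### 3.2. A learning algorithm for $\mathfrak T(d,n,*)$

A point is *determined* if all functions of the class that agree with the answers received so far take the same value there. The *random scan* [8] goes through $E_n^d$ in a uniformly random order and queries each point that is not yet determined. Every point it has passed is determined. For a given point $x$ and a given set of $m$ grid points, the probability that no point of the set precedes $x$ is at most $1/m$.

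Let $Q$ be the convex hull of the points answered $1$ so far. For the class $\mathfrak T(d,n,*)$, the determined points with value $1$ are exactly the grid points of $Q$. For a real point $x\in Q$ put
$$G_x=(Q-x)\cap(x-Q).$$
The algorithm knows these sets, and they grow as it runs.

Suppose that the current set $G=G_x$ has $\operatorname{lw}(G)\ge A/2$. A *probe at $x$ with body $G$* is the following operation. Cover $x+4G$ by $O(1)$ translates of $\frac1{32}G$. Choose an integer point in each translate, which the flatness theorem allows. Query the chosen points that lie in $E_n^d$.

**Algorithm $\mathcal A$.**

1. Run the random scan. Suspend it as soon as some point $o$ satisfies $\operatorname{lw}(G_o)\ge A$. If this never happens, the scan ends and $f$ is identified.
2. Probe at $o$ repeatedly, until a probe with body $G$ leaves $G_o\subseteq\frac54G$. For this last $G$ put $Y=o+\frac12\operatorname{int}G$. Fix a ray $R$ from $o$.
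3. Call a point $x\in\partial Y$ *eligible* if $\operatorname{lw}(G_x)\ge A/2$ and, in addition, either $x\in R$ or $\operatorname{lw}(G_x)\le A$. While there is an eligible point $x$, probe at $x$ and add $x+\frac12\operatorname{int}G$ to $Y$, where $G$ is the body of this probe.
4. Resume the random scan and run it to the end.

For the analysis, let $K\subseteq[0,n-1]^d$ be any convex body with $K\cap\mathbb Z^d=M_1(f)$, and let $V=\operatorname{vol}K$. Then $Q\subseteq K$ and $G_x\subseteq B_x$ at all times. Put
$$\Omega=\{x\in K:\operatorname{lw}(B_x)\ge A\},\qquad\Phi=\{x\in K:B_x\text{ is not wide}\}.$$
We will see that Step 3 walks along $R$ to the boundary of $\Omega$ and then over this boundary. This certifies all of $\Omega$.

**Lemma 8.** *Let $F=-F$ be a convex body with $F\supseteq\frac12G$ and $y+F\subseteq K\cap(x+4G)$. After a probe at $x$ with body $G$ we have $G_y\supseteq\frac34F$.*

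**Proof.** Each point of $y+\frac78F$ differs from a chosen integer point by a vector of $\frac1{16}G\subseteq\frac18F$. That integer point lies in $y+F\subseteq K$, so it is answered $1$. Hence $y+\frac78F\subseteq Q+\frac18F$. Comparing support functions gives $y+\frac34F\subseteq Q$. ∎

**Lemma 9.** *If Steps 2 and 3 are executed, they end with $\Omega\subseteq Q$, and the number of queries they make is*
$$\ll\log n+\int_\Phi\frac{dx}{1+u(x)}.$$

**Proof.** Call an interior point $x$ of $K$ *charted* if $G_x\supseteq\frac12B_x$. A charted point stays charted.

*Step 2.* After each probe except the last, $G_o$ contains $G$ and a point $z\notin\frac54G$. So it contains $\frac89z+\frac19G$, which is disjoint from $G$. Thus $\operatorname{vol}G_o$ grows by a factor of at least $1+9^{-d}$. This volume lies between $1$ and $n^d$, so there are $O(\log n)$ probes.

For the last probe, apply Lemma 8 with $y=o$ and $F=B_o\cap2G$. It gives $\frac34F\subseteq\frac54G$, that is, $B_o\cap2G\subseteq\frac53G$. By convexity $B_o\subseteq2G$. Hence $o$ was charted before the last probe.

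*All points of $\overline Y$ are charted.* Suppose that $x$ is charted when it is probed with body $G$, and let $y\in x+\frac12G$. Lemma 1(a) gives
$$B_y\supseteq\tfrac12G,\qquad y+B_y\subseteq x+2B_x\subseteq x+4G.$$
By Lemma 8 with $F=B_y$, the point $y$ is charted after the probe. The assertion follows by induction.

*The number of probes in Step 3.* Let $x_1,x_2,\dots$ be their centres. Since $Y$ is open and new centres lie on $\partial Y$,
$$x_j\notin x_i+\tfrac14\operatorname{int}B_{x_i}\qquad(i<j).\tag{8}$$
The regions $x_i+\frac1{10}B_{x_i}$ are pairwise disjoint. Indeed, if those with indices $i<j$ had a common point, Lemma 1(a) would give $B_{x_j}\subseteq\frac{11}9B_{x_i}$. Then $x_j-x_i\in\frac29B_{x_i}$, contrary to (8). Also $u(x_i)\ge1$, because $\operatorname{lw}(B_{x_i})\ge\gamma$.

If $x_i\notin R$, then $\operatorname{lw}(B_{x_i})\le2A$, since $x_i$ was charted and eligible. By Lemma 1(a), its region lies in $\Phi$, and the integral of $1/(1+u)$ over the region is $\gg1$. So the number of such centres is $\ll\int_\Phi dx/(1+u)$.

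Now let $b$ be the point where $R$ leaves $K$, and let $x_i=o+s(b-o)$ be a centre on $R$. The body $B_{x_i}$ contains $\pm\min(s,1-s)(b-o)$. It has volume at least $1$ and diameter $O(n)$, so it also contains a ball of radius $\gg n^{1-d}$ about the origin. By (8), the parameter of any later centre on $R$ differs from $s$ by $\gg\max(\min(s,1-s),n^{-d})$. Hence each dyadic range of $\min(s,1-s)$ above $n^{-d}$ holds $O(1)$ centres, and so does the range below $n^{-d}$. In total there are $O(\log n)$ centres on $R$. In particular, Step 3 ends.

*The inclusion $\Omega\subseteq Q$.* By (2), the function $\operatorname{lw}(B_x)$ is concave on the interior of $K$, hence continuous there. On $\Omega$ we have $u\ge1$, so by (3) the set $\Omega$ stays away from $\partial K$. Thus $\Omega$ is compact and convex, $o\in\Omega$, and $\operatorname{lw}(B_x)=A$ on $\partial\Omega$.

Since $d\ge2$, the set $\Gamma=(R\cap\Omega)\cup\partial\Omega$ is connected. A point of $\Gamma\cap\partial Y$ is charted, and therefore eligible. So $\Gamma\cap\partial Y=\emptyset$ when Step 3 ends. As $o\in\Gamma\cap Y$, we get $\Gamma\subseteq Y\subseteq Q$. Taking convex hulls gives $\Omega\subseteq Q$. ∎

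Step 2 can be reached only if $P(f)$ is a convex body, and then Lemma 9 applies with $K=P(f)$. So $\mathcal A$ stops on every $f\in\mathfrak T(d,n,*)$. When it stops, all points are determined.

**Lemma 10.** *The probability that the random scan in $\mathcal A$ queries a point $x\in E_n^d$ is*
$$\ll\begin{cases}1/V,&x\in K\setminus\Phi;\\ (1+u(x))^{-1/2},&x\in\Phi;\\ \psi(C_x),&x\notin K.\end{cases}$$

**Proof.** Let $x\in K\setminus\Phi$. Then $x\in\Omega$ and $K$ is wide. Apply Lemma 6 to $K$. Except with probability $O(1/V)$, each corner cell has a grid point preceding $x$. Once these points are passed, $Q\supseteq\Pi_0$. So the scan is suspended before it reaches $x$, and by Lemma 9 the point $x$ is determined when the scan resumes.

Let $x\in\Phi$. By van der Corput's theorem (see [12]), the symmetric body $B_x$ contains at least $2^{-d}u(x)$ integer points. So $M_1(f)$ contains $m\ge(2^{-d}u(x)-1)/2$ disjoint pairs $\{x+z,x-z\}$ with $z\ne0$. If both points of a pair precede $x$, then $x$ is not queried. Generate the order by independent uniform times in $[0,1]$. The probability that no pair precedes $x$ is
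$$\int_0^1(1-s^2)^m\,ds\ll(1+m)^{-1/2}\ll(1+u(x))^{-1/2}.$$

Let $x\notin K$. We may assume that $C_x$ is wide. Apply Lemma 6 to $C_x$ and put $\Pi'=\frac23x+\frac13\Pi_0$. This set lies in $[0,n-1]^d$, and by (5) it misses $K$. Except with probability $O(1/\operatorname{vol}C_x)$, each of $\Pi',\Pi_1,\dots,\Pi_{2^d}$ has a grid point preceding $x$. In that case $\operatorname{Conv}(Q\cup\{x\})$ contains $\Pi'$, and so it contains a point whose value is determined to be $0$. Hence $x$ is determined. ∎

### 3.3. Convex bodies in random position

Let $K$ be a convex body of volume $V\ge1$. Consider a random motion such that $\rho K+\tau\subseteq[0,n-1]^d$ always holds. It defines a random function $f\in\mathfrak T(d,n,*)$ by
$$M_1(f)=(\rho K+\tau)\cap\mathbb Z^d.$$

**Theorem 11.** *If the motion is $\varphi$-smooth, then the expected number of queries that $\mathcal A$ makes on $f$ is*
$$\ll\varphi\left(\frac{n^d}V+W(K)\right).$$

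**Proof.** Apply Lemmas 9 and 10 to the body $\rho K+\tau$, and average over the motion. Since $\tau$ is uniform modulo $\mathbb Z^d$ given $\rho$, every measurable $F\ge0$ satisfies
$$\mathbb E\sum_{x:\ \rho x+\tau\in\mathbb Z^d}F(\rho,x)=\int_{\mathbb R^d}\mathbb E\,F(\rho,x)\,dx.\tag{9}$$
By Lemma 7(b), the image of a point $x\in K$ lies in the set $\Phi$ of the moved body with probability $\ll\varphi/(1+u(x))$. We bound five groups of queries.

- Steps 2 and 3 contribute $\ll\log n+\varphi\int_K(1+u)^{-2}dx$. By Lemma 2 this is $\ll\log n+\varphi W(K)$.
- Scan queries in the body but outside $\Phi$ contribute $\ll\mathbb E|M_1(f)|/V=1$.
- Scan queries in $\Phi$ contribute $\ll\varphi\int_K(1+u)^{-3/2}dx\ll\varphi W(K)$, by (9) and Lemma 2.
- Scan queries in the image of $K^2\setminus K$ contribute $\ll\varphi\int_{K^2\setminus K}dx/(1+\operatorname{vol}C_x)$, by (9) and Lemma 7(b). By Proposition 3 this is $\ll\varphi W(K)$.
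- For $x\notin K^2$, the cap $C_x$ contains a translate of $\frac1{d+1}K$, by (4). So the remaining scan queries contribute $\ll n^d\,\mathbb E\,\psi(\frac1{d+1}\rho K)\ll\varphi n^d/V$.

Finally, $V\le n^d$, and Corollary 4 gives $d\log n=\log(n^d/V)+\log V\ll n^d/V+W(K)$. ∎

For the matching lower bound let $n\ge4$, and let $K$ lie in the ball of radius $n/4$ about the origin. Put $m=\lfloor n/2\rfloor-1$. We say that $K$ is in *uniform position* if $\rho$ is uniform in $SO(d)$ and $\tau$ is independent of $\rho$ and uniform in $[n/4,n/4+m]^d$. This motion is $1$-smooth and keeps $K$ inside the cube.

**Theorem 12.** *Let $K$ be in uniform position.*

*(a) The least expected number of queries made on $f$ by a learning algorithm for $\mathfrak T(d,n,*)$ is $\asymp n^d/V+W(K)$. The algorithm $\mathcal A$ attains this order, and the lower bound holds even for algorithms that depend on $K$.*

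*(b) If $K$ is a polytope with at most $k$ facets, the same lower bound holds for learning algorithms for $\mathfrak T(d,n,k+1)$.*

*(c) If $K$ contains a ball of radius $\sqrt d$, then*
$$\mathbb E\,\sigma(f,\mathfrak T(d,n,*))\asymp\mathbb E\,|\operatorname{Vert}(P(f))|\asymp W(K).$$

**Proof.** We first show that
$$\mathbb E\,|\operatorname{Vert}(P(f))|\gg W(K).\tag{10}$$
For round bodies this is due to Bárány and Matoušek [5]. Let $c>0$ be a small constant, and let $x$ lie in a cap $C$ of volume at most $c$. By Lemma 7(a), $\rho(C-x)\cap\mathbb Z^d=\{0\}$ with probability at least $\frac12$. Suppose that this happens and that $\rho x+\tau$ is an integer point. Then it is the only point of $M_1(f)$ in a closed halfspace, so it is a vertex of $P(f)$. By (9), the expected number of vertices is at least $\frac12\operatorname{vol}\{v\le c\}$. Lemma 2 now gives (10).

(a), (b). The upper bound is Theorem 11. Any single vertex can be removed from $M_1(f)$ by one additional inequality (compare [18, Proposition 15]). So the vertices are essential in both classes, and by (10) every algorithm makes $\gg W(K)$ expected queries.

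Next fix the random choices of the algorithm. Both classes contain the zero function and all indicators of single points [18, Lemma 6]. So as long as all answers are $0$, the algorithm follows a fixed list of all $n^d$ points. Each point lies in $\rho K+\tau$ with probability at most $V/m^d$. Hence, with probability at least $\frac12$, the first $\lfloor m^d/(2V)\rfloor$ answers are all $0$. Since $W(K)\gg1$ by Corollary 4, the two estimates give the lower bound.

(c) By (10) it is enough to prove $\mathbb E\,\sigma\ll W(K)$. The set $M_1(f)$ contains all vertices of a unit lattice cube, so it meets every residue class modulo $2$. By the parity argument, $D(f)\subseteq2P(f)-P(f)$. Thus all essential points lie in the image of $K^{d+2}$.

The algorithm $\mathcal A$ queries all essential points, so $\sigma$ is at most the number of its queries in this image. Count these queries as in the proof of Theorem 11. In the last group, (9) allows us to replace $n^d$ by $\operatorname{vol}K^{d+2}\ll V$. This gives $\mathbb E\,\sigma\ll\log n+W(K)$.

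It remains to remove the term $\log n$. As $K$ contains a ball of radius $\sqrt d$, its diameter is $O(V)$. So the image of $K^{d+2}$ meets $[0,n-1]^d$ inside a lattice subcube of side $n'\ll V$. Restricting $f$ to this subcube does not change its essential points. Running $\mathcal A$ on the restriction replaces $\log n$ in Lemma 9 by $\log n'$ and leaves the other bounds unchanged. By Corollary 4, $\log n'\ll W(K)$. ∎

The size of the wet part is well understood [4]. For a fixed body $K_0$ and $n\to\infty$, the quantity $W(nK_0)$ has order $\log^{d-1}n$ if $K_0$ is a polytope. It has order $n^{d(d-1)/(d+1)}$ if $K_0$ has a smooth boundary of positive curvature. For every $K_0$ it lies between these two orders.

**Corollary 13.** *(a) Let $K_0$ be a fixed convex body in the ball of radius $\frac14$ about the origin, and let $nK_0$ be in uniform position. As $n\to\infty$, the optimal expected number of queries and the expected size of the minimal teaching set both have order $W(nK_0)$. In particular, both are $\Theta(\log^{d-1}n)$ for a polytope and $\Theta(n^{d(d-1)/(d+1)})$ for a smooth body of positive curvature, with constants depending on $K_0$.*

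*(b) Let $K$ be a polytope with at most $k$ facets, placed by a $\varphi$-smooth motion. Then $\mathcal A$ identifies the resulting $k$-threshold function with*
$$O\!\left(\varphi\left(n^d/V+k^{\lfloor d/2\rfloor}\log^{d-1}n\right)\right)$$
*expected queries, where the constant depends only on $d$.*

**Proof.** Part (a) follows from Theorem 12.

For (b), perturb the facets of $K$ inwards to obtain a simple polytope that misses volume at most $1$ of $K$. By the upper bound theorem, it has a triangulation with $O(k^{\lfloor d/2\rfloor})$ simplices (see [16]). On each simplex $S$, the function $u$ of $K$ is at least that of $S$. So Lemma 2 gives $W(K)\ll1+\sum_SW(S)$. Simplices of equal volume have equal $W$, and therefore $W(S)\ll\log^{d-1}n$. Now apply Theorem 11. ∎

Part (b) needs no starting point, no knowledge of $k$, and no condition on angles or edge lengths.

### 3.4. Typical functions in $\mathfrak T(d,n,k)$

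In Theorem 12(b) the class allows one more inequality than the target uses. We now show that most functions are cheaper to learn when there is no spare inequality. Here "most" refers to counting functions, and $P(f)$ may meet the boundary of the cube. Constants in this subsection may also depend on $k$.

Let $\ell(f)$ be the expected number of queries made on $f$ by the random scan for the class $\mathfrak T(d,n,k)$. Put $N=n-1$ and shrink the grid by the factor $N$, so that it lies in $I=[0,1]^d$.

A *system* $\mathbf a=(a^1,\dots,a^k)$ consists of $k$ affine functions whose coefficient vectors lie in the open unit ball of $\mathbb R^{d+1}$. We give the set of systems the uniform probability measure. Let $f_{\mathbf a}$ be the function defined by the inequalities $a^i\ge0$.

**Lemma 14.** *Every $f\in\mathfrak T(d,n,k)$ satisfies $\Pr(f_{\mathbf a}=f)\gg n^{-kd^2}$. In particular, $|\mathfrak T(d,n,k)|\ll n^{kd^2}$.*

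**Proof.** By independence it suffices to treat $k=1$. The affine functions that are nonnegative on $M_1(f)$ and nonpositive on $M_0(f)$ form a pointed cone of dimension $d+1$. Its interior points define $f$.

Each extreme ray of the cone is orthogonal to $d$ independent vectors $(1,x)$ with $x$ in the grid. So it is spanned by a vector of $d\times d$ minors. This vector has bounded length, its constant term lies in $N^{-d}\mathbb Z$, and its other coordinates lie in $N^{1-d}\mathbb Z$. Take $d+1$ independent vectors of this kind. Their determinant is at least $N^{-d^2}$ in absolute value. Hence the cone meets the unit ball in a set of volume $\gg n^{-d^2}$. ∎

Call a system *regular* if, for each $i$, the function $a^i$ is nonconstant and has a zero $y_i$ in the interior of $I$ at which all the other $a^j$ are positive. The regular systems form an open set. This set is nonempty, as halfspaces tangent to a ball show.

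**Lemma 15.** *Every regular system has a neighbourhood $\mathcal U$ such that, for all large $n$ and with constants depending on $\mathcal U$:*

*(a) $\mathbb E[\ell(f_{\mathbf a})\mathbf 1_{\mathcal U}]\ll\log n$;*

*(b) the systems in $\mathcal U$ define $\gg n^{kd^2}$ different functions.*

**Proof.** Let $Z_i$ be the ball of radius $r$ about $y_i$. For $i\ne j$, let $Z_{ij}$ be the cube of side $6r$ centred at $(y_i+y_j)/2$. Choose $r$ and $\mathcal U$ so small that these sets lie in $I$ and every $\mathbf a\in\mathcal U$ has the following properties:

- $a^j>0$ on $Z_i$ for $j\ne i$, and all $k$ functions are positive on each $Z_{ij}$;
- $a^i$ has a zero within distance $r/4$ of $y_i$, and its gradient has length $\gg1$.

Cut each $Z_{ij}$ into $3^d$ equal cells. Call the corner cells and the sets $Z_i\cap\{a^i<0\}$ *anchors*. For large $n$, each anchor contains $\gg n^d$ grid points.

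Suppose that $f_{\mathbf b}$ agrees with $f_{\mathbf a}$ at some grid point of each anchor. Then all inequalities of $\mathbf b$ hold on the central cell of $Z_{ij}$, which contains $(Z_i+Z_j)/2$. So no inequality of $\mathbf b$ is violated both in $Z_i$ and in $Z_j$. But in each of the $k$ balls some inequality is violated. After renumbering, therefore, $b^i\ge0$ is the only inequality of $\mathbf b$ violated in $Z_i$.

Let $x\in I$ with $t=|a^i(x)|>0$. Let $s$ be the sign of $a^i(x)$, and put $\lambda=r/(4\sqrt d)$. Denote by $H(e,t)$ a circular cylinder with axis direction $e$, radius $c$ and height $ct$. For a small constant $c$, the set
$$\{z:|z-y_i|\le r/2,\ -\lambda t\le s\,a^i(z)<0\}$$
contains a translate of $H(e_i,t)$, where $e_i$ is the direction of the gradient of $a^i$.

Assume that $NH(e_i,t)$ is wide, and take the cells of Lemma 6, rescaled, in this translate. The set $\Pi'=(1-2\lambda)\Pi_0+2\lambda x$ lies in $Z_i$ and contains a translate of $\frac13\Pi_0$. On $\Pi'$ we have $s\,a^i>0$.

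Suppose that $f_{\mathbf b}$ also agrees with $f_{\mathbf a}$ at some grid point of each of $\Pi',\Pi_1,\dots,\Pi_{2^d}$. Then one of the convex sets $\{b^i\ge0\}$ and $\{b^i<0\}$, the one corresponding to the sign $-s$, contains $\Pi_0$ but not all of $\Pi'$. So it does not contain $x$. In other words,
$$b^i(x)\ge0\iff a^i(x)>0.\tag{11}$$

(a) Almost surely no $a^i$ vanishes at a grid point. By (11), the scan then queries a grid point $x$ with probability
$$\ll n^{-d}+\sum_{i=1}^k\psi\big(NH(e_i,|a^i(x)|)\big).$$
Integrate the $i$-th term over the constant term and the gradient of $a^i$. By Lemma 7(b), the result is
$$\ll\int_0^{\sqrt{d+1}}\frac{dt}{1+tn^d}\ll n^{-d}\log n.$$
Summing over $x$ gives (a).

(b) Put $t_0=Mn^{-d}$, where $M$ is a large constant. By Lemma 7(b), the systems for which all the cylinders $NH(e_i,t_0)$ are wide fill at least half of $\mathcal U$. Let $\mathbf a$ be one of them and let $f_{\mathbf b}=f_{\mathbf a}$. After renumbering, (11) holds for all $x\in I$ with $|a^i(x)|\ge t_0$.

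Take a regular $(d-1)$-simplex of fixed size in $\{a^i=0\}$, near $y_i$. The function $b^i$ has a zero within distance $O(t_0)$ of each of its $d$ vertices. So the coefficient vector of $b^i$ makes an angle $O(t_0)$ with the line spanned by that of $a^i$. Such systems $\mathbf b$ have measure $\ll t_0^{kd}\ll n^{-kd^2}$. Hence $\gg n^{kd^2}$ functions are needed to account for half of $\mathcal U$. ∎

The two lemmas show that $|\mathfrak T(d,n,k)|\asymp n^{kd^2}$. For $d=k=2$ an asymptotic formula is known [19].

**Theorem 16.** *For all $d\ge2$, $k\ge1$ and $0<\varepsilon\le\frac12$ there is a constant $L$ such that, for every $n$, all but at most $\varepsilon|\mathfrak T(d,n,k)|$ functions $f\in\mathfrak T(d,n,k)$ satisfy $\ell(f)\le L\log n$. No learning algorithm achieves this with $o(\log n)$ in place of $L\log n$.*

**Proof.** Since $\ell(f)\le n^d$, we may assume that $n$ is large. By Lemma 14, only $O(n^{(k-1)d^2})$ functions are constant or can be defined by fewer than $k$ inequalities. They form a vanishing fraction of the class.

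Let $f$ be any other function, and let $\mathbf a$ be a defining system with no zero at a grid point. Then $\mathbf a$ is regular. Indeed, all the $a^j$ are positive at some grid point, and for each $i$ there is a grid point at which only $a^i$ is negative. Move these two points slightly into the interior of $I$, and take for $y_i$ the zero of $a^i$ between them.

Given $\delta>0$, choose a compact set of regular systems that omits regular systems of total measure at most $\delta$. Cover it by finitely many neighbourhoods from Lemma 15. By Markov's inequality there is an $L$ such that the regular systems with $\ell(f_{\mathbf a})>L\log n$ have measure at most $2\delta$.

By Lemma 14, at most $O(\delta n^{kd^2})$ of the remaining functions have $\ell(f)>L\log n$. The implied constant does not depend on $\delta$. Since $|\mathfrak T(d,n,k)|\gg n^{kd^2}$, a small $\delta$ gives the first assertion.

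Now suppose that an algorithm identifies half of the class with at most $j$ expected queries per function. Then some choice of its random bits identifies a quarter of the class with at most $2j$ queries per function. So $2^{2j}\ge|\mathfrak T(d,n,k)|/4$, and $j\gg\log n$. ∎

## 4. Open problems

We have shown that, for a convex body in random position, the cost of learning is the cost of finding one of its points plus a constant times the cost of teaching it. The proof needs a random rotation. Does the same relation hold, perhaps up to logarithmic factors, when the orientation is arbitrary and only the translation is random?

Theorem 16 leaves out a small fraction of $\mathfrak T(d,n,k)$. It does not decide whether the average of $\ell(f)$ over the whole class is $O(\log n)$. Our results also do not cover a polytope chosen uniformly from $\mathfrak T(d,n,*)$, for which $n^{d(d-1)/(d+1)}$ is the natural guess.

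Finally, we have counted only queries. It remains to find an implementation of $\mathcal A$ whose running time is nearly linear in their number.
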